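# A Characterization of Minimax Regret among Aggregation Rules for Heterogeneous Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one linear predictor has to serve many populations, min-max regret (MMR) is recommended because it ignores their noise levels, has no preferred origin, and is unaffected by how often each population is sampled. We ask which other methods have these properties. For $p\ge2$ covariates, we consider all rules that map a compactly supported meta-distribution of regression coefficients and positive definite covariate covariances to a single coefficient vector. We classify the rules that are equivariant, continuous, and preserve a common answer when two meta-distributions are mixed. Up to weighting each population by a power of its covariance determinant, they are the mean coefficient and the minimizers of the $L^q$ norm of the regret, $1/2<q\le\infty$. Only $q=\infty$ is invariant to reweighting the populations. If, in addition, the variance of an irrelevant covariate has no effect, the rule is exactly MMR. No optimization, monotonicity or efficiency property is assumed. Under a common covariance, the result characterizes the center of the minimal enclosing ball.

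*Keywords:* Convex level sets; Equivariance; Heterogeneous populations; Hierarchical model; Minimax regret.

## 1 Introduction

Data collected from different hospitals, regions or periods rarely follow one regression model, yet a single predictor is often deployed on all of them. Before anything is estimated, one must decide which coefficient vector should represent the populations.

Mo, Tang, Xue, Liu and Zhu [14] study this problem under a robust hierarchical model. The training and testing populations come from meta-distributions that may weight the same realizable populations differently. They compare MMR [2] with three alternatives and find a separate defect in each. Pooled empirical risk minimization (ERM) changes with the meta-distribution. Group distributionally robust optimization (GDRO) [15] changes with the noise levels. Maximin explained variance (MMV) [12] does not follow a common shift of the coefficients. MMR has none of these defects.

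This comparison covers four methods. It leaves open whether MMR is one of many methods that avoid the three defects, in which case another might be more stable or easier to estimate.

In this paper, we answer this question for linear regression with at least two covariates. We allow arbitrary rules, which need not minimize any criterion. Besides noise invariance and equivariance, we require continuity and *agreement*: if two meta-distributions give the same answer, so does their mixture. All four methods above satisfy the last two requirements. We determine every rule that satisfies all of them. The list contains the mean coefficient, pooled ERM and MMR. Its only members that are robust to the meta-distribution are MMR and its determinant-weighted versions, and a condition on irrelevant covariates removes the weights. Both the maximum and the regret are therefore consequences of the requirements.

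Section 2 states the conditions and relates them to earlier work. Section 3 gives the classification and the characterization of MMR. Section 4 derives an estimation cost shared by all the robust rules. Proofs are in the Supplementary Material.

## 2 The Aggregation Framework

### 2.1 Aggregation Rules

Let $(X,Y)\in\mathbb R^p\times\mathbb R$ with $p\ge2$. On a given population, let $\Sigma=\mathbb E(XX^\top)$ be positive definite and let $\beta=\Sigma^{-1}\mathbb E(XY)$. We call $\Sigma$ the covariance. Whether or not the linear model is well specified, the mean square error of $\theta$ is $\|\theta-\beta\|_\Sigma^2+\sigma^2$, where $\sigma^2$ is the unexplained variance.

A method that is **noise invariant** sees this risk function only up to its additive constant. We therefore identify a population with the pair $x=(\beta,\Sigma)$, and write $\mathcal X$ for the set of these pairs. The regret is
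$$R(\theta,x)=\|\theta-\beta\|_\Sigma^2 .$$
A **meta-distribution** $\mathfrak M$ is a probability measure with compact support in $\mathcal X$. An **aggregation rule** assigns a vector $T(\mathfrak M)\in\mathbb R^p$ to every meta-distribution. The MMR rule is
$$T_{\rm MMR}(\mathfrak M)=\operatorname*{argmin}_{\theta}\ \max_{x\in\operatorname{supp}\mathfrak M}R(\theta,x).$$
In the terminology of [14], this is the ex-ante MMR when $\mathfrak M$ is the training meta-distribution, and the ex-post MMR when $\mathfrak M$ is supported on the realized populations.

### 2.2 Conditions

Replacing $X$ by $X'=A^{-\top}X$ and $Y$ by $\lambda Y+X'^\top b$ transforms a population as
$$(\beta,\Sigma)\mapsto(\lambda A\beta+b,\ A^{-\top}\Sigma A^{-1}).\tag{1}$$

**Condition 1 (Equivariance).** For every invertible $A$, $\lambda>0$ and $b\in\mathbb R^p$, the rule assigns $\lambda AT(\mathfrak M)+b$ to the image of $\mathfrak M$ under (1).

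**Condition 2 (Agreement).** If $T(\mathfrak M)=T(\mathfrak M')=\theta$, then $T(w\mathfrak M+(1-w)\mathfrak M')=\theta$ for $0<w<1$.

**Condition 3 (Continuity).** If $\mathfrak M_n\to\mathfrak M$ weakly and the supports converge in Hausdorff distance, then $T(\mathfrak M_n)\to T(\mathfrak M)$.

We call a rule **regular** if it satisfies Conditions 1–3. Condition 2 holds for the unique minimizer of $\int F(\theta,x)\,d\mathfrak M(x)$, or of $\max_{x\in\operatorname{supp}\mathfrak M}F(\theta,x)$, whatever the criterion $F$. Condition 3 is weaker than weak continuity. It ensures that the rule applied to $K$ independent draws from $\mathfrak M$ converges almost surely to $T(\mathfrak M)$ as $K\to\infty$.

Two further conditions are used to single out MMR.

**Condition 4 (Robustness).** $T(\mathfrak M)=T(\mathfrak M')$ whenever $\mathfrak M$ and $\mathfrak M'$ have the same support.

**Condition 5 (Irrelevant Covariate).** Suppose that $\mathfrak M$ has finite support, and that each of its populations has last coefficient zero and covariance $\operatorname{diag}(\Sigma_k',v_k)$. Then $T(\mathfrak M)$ is unchanged when the $v_k$ are replaced by other positive numbers.

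### 2.3 Relationships with Existing Characterizations

**Decision theory and bargaining.** Minimax regret has been axiomatized for choices among acts [13, 17]. In bargaining, minimizing an $\ell_q$ norm of the regrets is Yu's solution [20], whose $q=\infty$ case corresponds to the equal-loss solution [3]. Han, Banerjee and Sun [10] use bargaining axioms to compare GDRO, MMV and MMR, and theirs is the closest work in motivation. These theories start from vectors of utilities and impose efficiency or monotonicity on them. Our conditions never compare the risks of two predictors.

**Convex level sets.** Condition 2 is called consistency in social choice [19] and the convex level set property in forecasting [9]. For scalar functionals, under further assumptions, it yields an estimating equation [4, 16, 18]. We borrow two ideas from this literature. Weber [18] reads a score function off two-point distributions, and Delbaen et al. [4] treat the essential infimum as a separate case. Their arguments use the order of the real line and separating hyperplanes. For vector-valued functionals, convex level sets do not in general imply that the functional minimizes an expected loss [8].

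**Location theory.** Centers and related locations on trees have been characterized through consistency [7, 11]. In $\mathbb R^p$, equivariance under all affine maps, including singular ones, forces the sample mean; see [5]. We know of no earlier classification of the kind below, even under a common covariance.

## 3 Characterization for Linear Regression

### 3.1 Classification of Regular Rules

For $t\in\mathbb R$ and $1/2<q\le\infty$, define
$$T_{q,t}(\mathfrak M)=\operatorname*{argmin}_\theta\big\|(\det\Sigma)^tR(\theta,x)\big\|_{L^q(\mathfrak M)},\qquad 
M_t(\mathfrak M)=\frac{\int(\det\Sigma)^t\beta\,d\mathfrak M}{\int(\det\Sigma)^t\,d\mathfrak M}.$$
Thus $T_{1,0}$ is the population version of pooled ERM, $T_{\infty,0}$ is MMR, and $M_0$ is the mean coefficient of a random effect model.

**Theorem 1 (Classification).** *Let $p\ge2$. An aggregation rule satisfies Conditions 1–3 if and only if it is one of the rules $T_{q,t}$ or $M_t$, with $1/2<q\le\infty$ and $t\in\mathbb R$.*

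The proof turns on how the rule treats two populations with the same covariance. If it always returns their midpoint, a geometric argument shows that only the populations with the largest weighted regret matter (Supplementary Material B). Otherwise, the measures sent to zero span a proper subspace, and the quotient by that subspace provides an estimating equation (Supplementary Material C).

### 3.2 Characterization of MMR

**Theorem 2 (Characterization of MMR).** *Let $p\ge2$ and let $T$ satisfy Conditions 1–3. The following are equivalent.*

*(a) $T$ satisfies Condition 4.*

*(b) For some $x,x'$ with different coefficients, $T((1-w)\delta_x+w\delta_{x'})$ takes the same value at two different $w\in(0,1)$.*

*(c) For some $x=(\beta,\Sigma)$ and $x'$, $T((1-w)\delta_x+w\delta_{x'})$ does not tend to $\beta$ as $w\downarrow0$.*

*(d) $T=T_{\infty,t}$ for some $t$.*

*Moreover, $T_{q,t}$ and $M_t$ satisfy Condition 5 if and only if $t=0$. Hence MMR is the only aggregation rule that satisfies Conditions 1–5.*

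By (b), a regular rule that ignores a single reweighting of two populations with different coefficients ignores all reweightings. By (c), the min-max rules are the only regular rules that do not degenerate to the coefficient of a population whose share tends to one.

### 3.3 Comparisons of Robust Methods

Five properties characterize the family $\{T_{\infty,t}\}$, and Table 1 shows that none can be dropped. For GDRO, the conditions are read on triples $(\beta,\Sigma,\sigma^2)$. *Crossed MMR* applies MMR to all combinations of a coefficient and a covariance that occur in the support. *Top-determinant MMR* applies MMR to the populations in the support with the largest $\det\Sigma$.

**Table 1: Properties of aggregation methods**

| Method | Noise invariance | Equivariance | Agreement | Continuity | Robustness |
|---|---|---|---|---|---|
| GDRO | no | yes | yes | yes | yes |
| MMV | yes | no | yes | yes | yes |
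| Crossed MMR | yes | yes | no | yes | yes |
| Top-determinant MMR | yes | yes | yes | no | yes |
| Pooled ERM | yes | yes | yes | yes | no |
| **MMR** | yes | yes | yes | yes | yes |

### 3.4 Geometric Characterization

When all populations share a covariance, we may take it to be $I$, and a meta-distribution is a measure on $\mathbb R^p$. The classification also holds for rules defined only on this smaller domain.

**Theorem 3 (Common Covariance).** *Let $p\ge2$, and let $T$ map the compactly supported probability measures on $\mathbb R^p$ to $\mathbb R^p$. Then $T$ is equivariant under translations, dilations and orthogonal maps, and satisfies Conditions 2 and 3, if and only if, for some $1<\alpha\le\infty$,*
$$T(\mathfrak M)=\operatorname*{argmin}_\theta\big\|\,\|\theta-\beta\|_2\big\|_{L^\alpha(\mathfrak M)} .$$
*The only such rule that satisfies Condition 4 is the center of the minimal ball enclosing the support.*

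## 4 The Cost of Robustness

The center of the minimal enclosing ball is not a Lipschitz function of the points; see [6]. One might hope for a robust target that is easier to estimate. Among regular rules, Theorem 2 rules this out.

**Corollary 4 (Estimation of Robust Targets).** *Let $p\ge2$ and let $T$ satisfy Conditions 1–4. Suppose that $n$ independent observations are drawn from each of three populations, with $X\sim\mathcal N_p(0,I)$ and $Y\mid X\sim\mathcal N(X^\top\beta_k,1)$. Let $\mathfrak M$ be uniform on these populations. Every estimator $\widehat\theta$ satisfies*
$$\sup_{\|\beta_1\|_2,\|\beta_2\|_2,\|\beta_3\|_2\le2}\ \mathbb P\Big\{\|\widehat\theta-T(\mathfrak M)\|_2\ge\tfrac18n^{-1/4}\Big\}\ge0.4 .$$

The pooled target, in contrast, is uniformly estimable at rate $n^{-1/2}$ in this model. Corollary 4 concerns the coefficient vector, so it is compatible with the faster excess regret bounds in [14].

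## 5 Summary

For linear regression with $p\ge2$, we have classified the noise invariant aggregation rules that satisfy equivariance, agreement and continuity. Robustness to the meta-distribution and invariance to an irrelevant covariate then leave only MMR. The proofs use the fact that the transformations (1) carry any population to any other. This fails for generalized linear models, and whether the minimal enclosing Bregman ball of [14] has a similar characterization remains open.

# Supplementary Material

## A Preliminaries for Theorem 1

### A.1 The Listed Rules Are Regular

This is immediate for $M_t$. Put $f_x(\theta)=(\det\Sigma)^tR(\theta,x)$. The rule $T_{q,t}$ minimizes $\int f_x^q\,d\mathfrak M$ or $\max_xf_x$. Since $2q>1$, these objectives are strictly convex and coercive.

A transformation (1) multiplies the objective by a constant, after the corresponding change of $\theta$. This gives Condition 1. The objective of a mixture is a weighted sum or the maximum of the two objectives, which gives Condition 2. Under the convergence in Condition 3, the objectives converge pointwise. They are convex and the limit has a unique minimizer, so the minimizers converge.

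### A.2 Balanced Measures

From now on $T$ is a regular rule. We extend it to nonzero finite measures of compact support by normalizing them. Write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. For $x=(\beta,\Sigma)$, write
$$\lambda x=(\lambda\beta,\Sigma),\quad x+b=(\beta+b,\Sigma),\quad A\cdot x=(A\beta,A^{-\top}\Sigma A^{-1}),\quad r(x)=\|\beta\|_\Sigma .$$
A vector $v\in\mathbb R^p$ also stands for the population $(v,I)$.

Let $G$ be the Lie group of maps $x\mapsto\lambda A\cdot x$ with $\lambda>0$. It contains the map $x\mapsto-x$ and commutes with it. It acts transitively on $\mathcal X_0=\{x:\beta\ne0\}$. Hence for $x\in\mathcal X_0$, the map $g\mapsto gx$ is a submersion, and in particular is open.

A measure $\mu$ is **balanced** if $T(\mu)=0$ or $\mu=0$. A set is balanced if it is the support of a balanced measure. Balanced measures form a $G$-invariant convex cone.

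If $\mu$ is invariant under a transformation (1), then $T(\mu)$ is fixed by $\theta\mapsto\lambda A\theta+b$. In particular, every **even** measure, meaning one invariant under $x\mapsto-x$, is balanced. Finitely supported measures are dense for the convergence in Condition 3, so it suffices to identify $T$ on them.

**Lemma A.1.** *(a) If $\nu$ is balanced and $\xi$ is a finite measure of compact support on $G$, then $\int g\nu\,d\xi(g)$ is balanced.*

*(b) If every point of a compact set $S$ lies in a balanced subset of $S$, then $S$ is balanced.*

*Proof.* For (a), approximate $\xi$, weakly and in support, by finitely supported measures, and apply Condition 3. For (b), take a dense sequence $x_j$ in $S$ and balanced probability measures $\nu_j$ with $x_j\in\operatorname{supp}\nu_j\subseteq S$. Apply Condition 3 to the partial sums of $\sum_j2^{-j}\nu_j$. ∎

Call $y$ a **partner** of $x$ if $\delta_x+\delta_{-y}$ is balanced. This relation is symmetric and $G$-invariant.

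**Lemma A.2.** *Let $0<\epsilon<1$. For all $\Sigma$ sufficiently near $I$, every $(\beta,\Sigma)$ has a partner $(\beta',I)$ with $|\beta'-\beta|\le\epsilon|\beta|$.*

*Proof.* The function $\theta(d)=T(\delta_{(d,\Sigma)}+\delta_{(-d,I)})$ is continuous in $(d,\Sigma)$ and positively homogeneous in $d$. It vanishes when $\Sigma=I$. Hence $|\theta(d)|\le\epsilon|d|/4$ for $\Sigma$ near $I$. By Brouwer's theorem, $d=\beta+\theta(d)$ has a solution with $|d|\le2|\beta|$. Translating the measure by $-\theta(d)$ shows that $\beta'=\beta+2\theta(d)$ works. ∎

By equivariance, we can fix $\epsilon_0>0$ with the following property.

> **(P)** If $e^{-\epsilon_0}\Sigma'\preceq\Sigma\preceq e^{\epsilon_0}\Sigma'$, every $x$ with covariance $\Sigma$ has a partner $y$ with covariance $\Sigma'$ and $r(x)/2\le r(y)\le2r(x)$.

Applying (P) along $\Sigma^{1-j/m}$, $j=0,\dots,m$, with $m$ large, joins any $x$ to a point with covariance $I$ by a finite sequence of partners. If $x\in\mathcal X_0$, the sequence stays in $\mathcal X_0$.

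By symmetry about the first axis,
$$T(\delta_0+w\delta_{e_1})=\tau(w)e_1,\qquad w>0,$$
where $\tau$ is continuous and $\tau(1)=1/2$. Section B treats the case $\tau\equiv1/2$, and Section C treats the other case.

## B The Min-Max Case

Assume $\tau\equiv1/2$. We show that $T=T_{\infty,t}$ for some $t$.

By equivariance, every measure with support $\{x,-x\}$ is balanced. Now let $\mu$ have support $S=-S$. Approximate it by measures with finite supports $S_n\subseteq S$, and add a vanishing mass on $-S_n$. The resulting measures are sums of measures on such pairs, so $\mu$ is balanced. After translation, this gives:

> **(S)** A measure whose support satisfies $S=2c-S$ is sent to $c$. In particular, such a nonempty set $S$ is not balanced if $c\ne0$.

Write $x\to y$, and call this a **step**, if $\{x,y,-y\}$ is balanced. This relation is $G$-invariant and does not depend on the signs of $x$ and $y$. Partners step to each other. Define
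$$N(x)=\inf\{|v|:\ x\to\cdots\to(v,I)\}<\infty .$$
Then $N(v)\le|v|$, and $x\to y$ implies $N(x)\le N(y)$. Also $N(\lambda O\cdot x)=\lambda N(x)$ for $\lambda\ge0$ and orthogonal $O$. Let $B_a=\{v\in\mathbb R^p:|v|<a\}$.

**Lemma B.1.** *The function $N$ is upper semicontinuous. Moreover, let $a>0$, and let $H\subset\mathcal X$ be compact with $N<a$ on $H$. For all sufficiently small $c\neq0$, there is no compact $E\subset\mathbb R^p$ such that $B_a\subseteq E=2c-E$ and every point of $E$ lies in a balanced subset of $E\cup H$.*

*Proof.* Call a step $x\to y$ *stable* if, for each neighborhood of $y$, all points near $x$ have a step into that neighborhood. Steps from $\mathcal X_0$ are stable, because $g\mapsto gx$ is open. By (P), $(0,\Sigma)\to(0,\Sigma')$ is a stable step when the matrix inequalities in (P) are strict.

Let $N(x)<a$. There is a chain of stable steps $x=x_0\to\cdots\to x_m\in B_a$. Indeed, take any chain to $B_a$; if it meets a point with zero coefficient, continue from there to $(0,I)$ through such points. By Lemma A.2, all points near $x_m$ have a step into $B_a$.

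Put $V_{m+1}=B_a$. For $j=m,\dots,0$, choose a compact neighborhood $V_j$ of $x_j$ inside the interior of the set of points that have a step into $V_{j+1}$. Then $N<a$ on $V_0$, which proves upper semicontinuity.

Cover $H$ by finitely many such sets $V_0$. Let $C$ be the union of the corresponding sets $\pm V_0,\dots,\pm V_m$. Then $C=-C$ is compact and contains $H$, and every point in a neighborhood of $C$ has a step into $C\cup B_a$. For small $c$, this neighborhood contains $2c-C$.

If $E$ existed, every point of $S=E\cup C\cup(2c-C)$ would lie in a balanced subset of $S$. By Lemma A.1(b), $S$ would be balanced, contrary to (S). ∎

**Lemma B.2.** *If $u\in\mathbb R^p$ is nonzero, $F$ is finite and nonempty, and $\{u\}\cup F$ is balanced, then $\max_FN\ge|u|$. In particular, $N(u)=|u|$.*

*Proof.* We may take $|u|=1$. If the claim fails, choose $\eta>0$ with $(1+\eta)\max_FN<a:=1-\eta$. Let
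$$H=\{\lambda O\cdot y:\ 0\le\lambda\le1+\eta,\ O\text{ orthogonal},\ y\in F\}.$$
Let $E$ be the closed unit ball about $c$, where $|c|<\eta$. Each nonzero point of $E$ has the form $\lambda Ou$ and lies in the balanced set $\lambda O\cdot(\{u\}\cup F)\subseteq E\cup H$. The set $\{0\}$ is also balanced. This contradicts Lemma B.1. For the last assertion, take $F=\{-u\}$. ∎

**Lemma B.3.** *If $u\ne0$ and $N(y)\le|u|$, then every measure with support $\{u,-u,y\}$ is balanced.*

*Proof.* Take $|u|=1$, fix positive weights, and put
$$\theta(\lambda)=T(w_1\delta_u+w_2\delta_{-u}+w_3\delta_{\lambda y}),\qquad0\le\lambda\le1 .$$
By (S), $\theta(0)=0$. Suppose that $\theta(1)\ne0$, and let $\lambda_0<1$ be the last zero of $\theta$.

Choose $\eta>0$ with $N(\lambda_0y)<1-3\eta$, and put $z_\lambda=\lambda y-\theta(\lambda)$. By upper semicontinuity, there is $\lambda_1>\lambda_0$ such that $|\theta(\lambda)|<\eta$ and $N(z_\lambda)<1-3\eta$ on $[\lambda_0,\lambda_1]$.

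The set $\{u-\theta,-u-\theta,z_\lambda\}$ is balanced, where $\theta=\theta(\lambda)$. Applying Lemma B.2 to each of its first two points gives $|u-\theta|=|u+\theta|$. Thus $\theta\perp u$ and $|u\pm\theta|\ge1$. As $\lambda$ varies, the angle between $u-\theta$ and $u+\theta$ takes every value in an interval $[0,2\phi]$ with $0<\phi<\pi/4$. Let
$$H=\{\rho O\cdot z_\lambda:\ 0\le\rho\le1+\eta,\ O\text{ orthogonal},\ \lambda_0\le\lambda\le\lambda_1\}.$$
This set is compact, and $N<a:=1-2\eta$ on it. Rotating and scaling the triples above gives:

> If $0<|v|=|v'|\le1+\eta$ and the angle between $v$ and $-v'$ is at most $2\phi$, then $\{v,v',z\}$ is balanced for some $z\in H$.

Define $\|v\|_*^2=|v|^2+\kappa v_1^2$, where $1+\kappa=(1-\eta)^{-2}$. Let $c$ be a small nonzero multiple of $e_1$, and let $E=\{v:\|v-c\|_*\le1\}$. Then $B_a\subseteq E\subseteq B_{1+\eta}$. To contradict Lemma B.1, it suffices to find such a $v'\in E$ for each nonzero $v\in E$. Let $\ell\in[0,\pi/2]$ be the angle between $v$ and the hyperplane $e_1^\perp$.

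If $\ell\le\phi$, take $v'=(v_1,-v_2,\dots,-v_p)\in E$. The angle between $v$ and $-v'$ is $2\ell$.

If $\ell>\phi$, obtain $v'$ by rotating $-v$ through the angle $\phi$ toward the hyperplane. Then $\|v'\|_*\le\gamma\|v\|_*$, where
$$\gamma^2=\max_{\phi\le\ell\le\pi/2}\frac{1+\kappa\sin^2(\ell-\phi)}{1+\kappa\sin^2\ell}<1 .$$
Hence $\|v'-c\|_*\le\gamma+2\|c\|_*\le1$ for small $c$. ∎

**Lemma B.4.** *There is $t\in\mathbb R$ such that $N(x)^2=(\det\Sigma)^tr(x)^2$ for all $x$.*

*Proof.* By Lemma B.3 and equivariance, two points with the same covariance and the same value of $r$ step to each other. Thus $N(x)=h(\Sigma)r(x)$ for some function $h$.

Partners have the same value of $N$. Join $x$ to some $v\in\mathbb R^p$ by partners, so that $N(x)=|v|$. Applying $A$ to the whole sequence gives
$$N(A\cdot x)=N(A\cdot v)=\chi(A)N(x),\qquad\chi(A):=h(A^{-\top}A^{-1}).$$
So $\chi$ is a homomorphism from $GL_p$ to $(0,\infty)$. By Lemma A.2, $\chi(A)=N(A\cdot e_1)\to1$ as $A\to I$. Hence $\chi(A)=|\det A|^{-t}$ for some $t$, and $h(\Sigma)=(\det\Sigma)^{t/2}$. ∎

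**Proof that $T=T_{\infty,t}$.** Put $f_x(\theta)=N(x-\theta)^2=(\det\Sigma)^tR(\theta,x)$. Splitting a measure into three-point pieces and using Lemma B.3 gives:

> **(D)** Let $|u|=1$. If the finite support of a measure contains $c+u$ and $c-u$, and $f_y(c)\le1$ for all its points $y$, then the measure is sent to $c$.

Let $\mu$ be balanced with finite support $S$, and let $F=\max_{x\in S}f_x$. Suppose that $0$ does not minimize $F$. We construct two $G$-images of $\mu$ whose sum satisfies (D) with $c\ne0$.

Call $x\in S$ *active* if $f_x(0)=F(0)$. Since $0$ is not a minimizer, there is a vector $d$ with $\nabla f_x(0)^\top d>0$ for all active $x$. Take a vector not parallel to $d$ and add a multiple of $d$ to it. This gives $v_0$, not parallel to $d$, with $\max_{x\text{ active}}\nabla f_x(0)^\top v_0=0$. Put $v_\epsilon=v_0+\epsilon d$. For active $x$,
$$f_x(\sigma v_\epsilon)=F(0)+\sigma a_x(\epsilon)+\sigma^2b_x(\epsilon),$$
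where $a_x$ and $b_x$ are polynomials.

On a small interval $(0,\epsilon_1]$, each difference $a_x-a_y$ and $b_x-b_y$ has a constant sign or vanishes identically. Let $x_+=(\beta_+,\Sigma_+)$ maximize $(a_x,b_x)$ lexicographically on this interval. For every compact $J\subset(0,\epsilon_1]$ and all sufficiently small $\sigma>0$,
$$f_{x_+}(\sigma v_\epsilon)=F(\sigma v_\epsilon)\qquad\text{for all }\epsilon\in J.\tag{2}$$
Letting $\epsilon\downarrow0$ shows that $a_{x_+}(0)=0$, so $a_{x_+}(\epsilon)>0$ for $\epsilon>0$. The gradient $\nabla f_{x_+}(0)$ is a negative multiple of $\Sigma_+\beta_+$. Therefore the angle between $\beta_+$ and $v_\epsilon$, in the inner product $\Sigma_+$, exceeds $\pi/2$ and tends to $\pi/2$ as $\epsilon\downarrow0$.

The same argument for $\epsilon<0$ gives a point $x_-$ that satisfies the analog of (2), with angles below $\pi/2$. So for a small $\phi>0$, there are compact sets $J_\pm$ of values of $\epsilon$ on which these angles cover neighborhoods of $\pi/2\pm\phi$.

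Let $u$ be a unit vector at angle $\pi/2+\phi$ to $e_1$, and let $c$ be a small positive multiple of $e_1$. As $c\to0$, the angle between $c\pm u$ and $c$ tends to $\pi/2\pm\phi$, and $|c|/|c\pm u|\to0$. Choose $\epsilon_\pm\in J_\pm$ and $\sigma_\pm>0$ so that the pair $(\beta_\pm,\sigma_\pm v_{\epsilon_\pm})$, in the inner product $\Sigma_\pm$, has the same angle and length ratio as the pair $(c\pm u,c)$. Then $\sigma_\pm$ is small, and there are $g_\pm=(\lambda_\pm,A_\pm)\in G$ with
$$g_\pm x_\pm=(c\pm u,I),\qquad\lambda_\pm A_\pm(\sigma_\pm v_{\epsilon_\pm})=c .$$
Each element of $G$ multiplies $N$ by a constant. So (2) gives $f_y(c)\le f_{c\pm u}(c)=1$ for all $y\in g_\pm S$. By (D), $T(g_+\mu+g_-\mu)=c\neq0$, although this measure is balanced.

Thus $0$ minimizes $F$. By translation and density, $T=T_{\infty,t}$. ∎

## C The Estimating Equation Case

Assume $\tau\not\equiv1/2$. Whenever $0<\tau(w)<1$, equivariance shows that
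$$\delta_{\lambda x}+w\delta_{-x}\ \text{ is balanced for all }x\in\mathcal X_0,\qquad\lambda=\frac{\tau(w)}{1-\tau(w)} .\tag{3}$$
By continuity of $\tau$, this holds for some $w$ with $\lambda\ne1$.

### C.1 Construction of the Estimating Function

**Lemma C.1.** *If $x\in\mathcal X_0$ and $\sigma$ is a finitely supported even measure on $\mathcal X_0$, then $\delta_x+\sigma$ is not balanced.*

*Proof.* Say that $x$ is *absorbed in* $U\subseteq\mathcal X_0$ if $\delta_x+\sigma$ is balanced for some such $\sigma$ supported in $U$. Suppose that some point is absorbed in $\mathcal X_0$. We first confine the absorbing measures to a bounded region. We then show that a slightly translated even density is balanced.

*Step 1.* Let $l=|\log\lambda|$ for some $\lambda\neq1$ as in (3), and put
$$V(x)=|\log r(x)|+2\|\log\Sigma\|/\epsilon_0 .$$
This function is even and continuous on $\mathcal X_0$, with compact sublevel sets. If $V(x)\ge2+l$, there are $y\in\mathcal X_0$ and $w'>0$ such that
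$$\delta_x+w'\delta_{-y}\text{ is balanced},\qquad V(y)\le V(x)-\min(1,l).$$
Indeed, if $\|\log\Sigma\|\ge\epsilon_0$, apply (P) with $\Sigma'=\Sigma^{1-\epsilon_0/\|\log\Sigma\|}$. Otherwise $|\log r(x)|\ge l$, and we apply (3) with $y=\lambda^{\pm1}x$.

The compact set $\{V\le2+l\}$ is covered by the images of one absorbed point under a compact subset of $G$. So all its points are absorbed in $U=\{V<D\}$, for some $D>2+l$. If the point $y$ above lies in $U$ and is absorbed there by $\sigma$, then $x$ is absorbed in $U$ by $w'(\delta_y+\delta_{-y}+\sigma)$. By induction, every point of $\{V\le D\}$ is absorbed in $U$.

*Step 2.* We identify densities with measures, using Lebesgue measure on $\mathcal X$. We claim that there are an open set $\Omega\supseteq\{V\le D\}$, a compact set $Q\subset U$ and a constant $C$ with the following property. For every bounded density $f\ge0$ that vanishes outside $\Omega$, there is an even density $\tilde f$ on $Q$ such that $f+\tilde f$ is balanced and $0\le\tilde f\le C\|f\|_\infty$.

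By compactness, and by splitting $f$ into finitely many pieces, it suffices to prove this near each $x\in\{V\le D\}$. Let $\sigma$ absorb $x$ in $U$. Choose a compact neighborhood $\mathcal G$ of the identity in $G$ with $\mathcal G\operatorname{supp}\sigma\subset U$.

In suitable local coordinates, a submersion is a projection. Hence every $f$ supported in a small enough neighborhood of $x$ is the image under $g\mapsto gx$ of a density $\xi\le C_1\|f\|_\infty$ on $\mathcal G$, with respect to Haar measure. For the same reason, the image of $\xi$ under $g\mapsto gy$ has density at most $C_2\|\xi\|_\infty$ for each $y\in\operatorname{supp}\sigma$. Put $\tilde f=\int g\sigma\,\xi(g)\,dg$. This measure is even and satisfies the bound, and $f+\tilde f$ is balanced by Lemma A.1(a).

*Step 3.* Let $\rho=(D-V)_+$, extended by zero to $\mathcal X$. It is even, continuous and compactly supported. Put
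$$\rho_c(x)=\rho(x-c),\qquad m_c=\min(\rho_c,\rho_{-c}),\qquad f_c=\rho_c-m_c .$$
The density $m_c$ is even. As $c\to0$, we have $f_c\to0$ and $m_c\to\rho$ uniformly, and $f_c$ eventually vanishes outside $\Omega$. Since $\min_Q\rho>0$, it follows that $\tilde f_c\le m_c$ for small $c$. Then
$$\rho_c=(f_c+\tilde f_c)+(m_c-\tilde f_c)$$
is a sum of two balanced measures. But $T(\rho_c)=c$, which is a contradiction for $c\ne0$. ∎

Let $W$ be the space of finitely supported signed measures on $\mathcal X_0$, modulo the span of the balanced measures in that space. Let $\Psi(x)\in W$ be the class of $\delta_x$. The group $G$ acts linearly on $W$, and $\Psi(-x)=-\Psi(x)$.

Moreover, $\Psi(x)\ne0$. Otherwise $\delta_x=\nu'-\nu$ with $\nu$ and $\nu'$ balanced. Let $\check\nu$ be the image of $\nu$ under negation. Then $\delta_x+(\nu+\check\nu)=\nu'+\check\nu$ is balanced, contrary to Lemma C.1.

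**Lemma C.2.** *The space $W$ can be identified with $\mathbb R^p$ so that, for some $s\ne0$ and $b\in\mathbb R$, one of the following holds for all $x\in\mathcal X_0$:*
$$\text{(i)}\ \ \Psi(x)=(\det\Sigma)^br(x)^{s-1}\Sigma\beta,\qquad\text{(ii)}\ \ \Psi(x)=(\det\Sigma)^br(x)^{s-1}\beta .$$

*Proof. Step 1: dependence on length.* The set
$$\Gamma=\{(l,z):\ \Psi(e^lx)=e^z\Psi(x)\text{ for all }x\in\mathcal X_0\}$$
is an additive subgroup of $\mathbb R^2$. Since $\Psi\neq0$, it contains no point $(0,z)$ with $z\ne0$. By (3), it contains $(h(z),z)$ for small $|z|$, where $h(z)=\log\{\tau(e^z)/(1-\tau(e^z))\}$.

Suppose that the continuous function $h(z+z')-h(z)-h(z')$ is not identically zero on a small square about the origin. Then $\Gamma$ contains a segment of $\mathbb R\times\{0\}$, hence all of it, hence the points $(0,z)$ for small $z$. This is impossible. So $h$ is additive and therefore linear near zero, and its slope $1/s$ is nonzero. Consequently $\Psi(\lambda x)=\lambda^s\Psi(x)$ for all $\lambda>0$.

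*Step 2: dependence on direction.* In a fixed plane of $\mathbb R^p$, let $u_\phi$ be the unit vector at angle $\phi$. By symmetry, $T(\delta_{u_\epsilon}+\delta_{u_{-\epsilon}}+2\delta_{-u_0})=\theta u_0$, where $\theta$ is continuous in $\epsilon$ and vanishes at $\epsilon=0$. Write $u_{\pm\epsilon}-\theta u_0=\rho u_{\pm\phi}$. For small $\epsilon\ge0$, translating the measure and using Step 1 gives
$$\Psi(u_\phi)+\Psi(u_{-\phi})=2k\Psi(u_0),\qquad k=\{(1+\theta)/\rho\}^s .$$
As $\epsilon$ ranges over a small interval $[0,\epsilon_1]$, the angle $\phi$ covers an interval $[0,\phi_1]$ with $\phi_1>0$. Since $\Psi(u_0)\ne0$, the number $k$ is a function of $\phi$. Its graph is compact, so it is continuous. Rotating gives
$$\Psi(u_{\psi+\phi})+\Psi(u_{\psi-\phi})=2k(\phi)\Psi(u_\psi)\qquad\text{for all }\psi.\tag{4}$$
If (4) holds for $\phi$, it holds for $2\phi$ with $k(2\phi)=2k(\phi)^2-1$. So it holds for all $\phi$, with a continuous $2\pi$-periodic function $k$ satisfying $k(0)=1$ and $k(\pi)=-1$.

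Adding (4) for $\psi$ and $-\psi$ gives d'Alembert's equation,
$$k(\psi+\phi)+k(\psi-\phi)=2k(\psi)k(\phi).$$
Its continuous real solutions with $k(0)=1$ are $\cos n\phi$ and $\cosh n\phi$, for real $n$ [1]. Hence $k(\phi)=\cos n\phi$ for an integer $n\ge1$. If $n\ge2$, the uniform measure on the vertices of a regular $n$-gon is balanced by symmetry, so
$$0=\sum_{j=1}^n\{\Psi(u_{2\pi j/n})+\Psi(u_{-2\pi j/n})\}=2n\Psi(u_0).$$
This is impossible, so $n=1$. Since $u_{\pi-\phi}=-u_{-\phi}$, the cases $\psi=0$ and $\psi=\pi/2$ of (4) give
$$\Psi(u_\phi)=\cos\phi\,\Psi(u_0)+\sin\phi\,\Psi(u_{\pi/2}).$$
The plane was arbitrary, so $v\mapsto|v|^{1-s}\Psi(v)$ extends to an injective linear map from $\mathbb R^p$ to $W$. Partners in $\mathcal X_0$ have the same value of $\Psi$, so this map is onto. We use it to identify $W$ with $\mathbb R^p$. Then $\Psi(v)=|v|^{s-1}v$.

*Step 3: dependence on the covariance.* Write $\Psi(A\cdot x)=\Pi(A)\Psi(x)$, where $\Pi:GL_p\to GL_p$ is a homomorphism. It is the identity on orthogonal matrices. By Lemma A.2, $\Pi(A)e_i=\Psi(A\cdot e_i)\to e_i$ as $A\to I$. So $\Pi$ is continuous, hence smooth.

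Its differential $\dot\Pi$ fixes skew-symmetric matrices and commutes with orthogonal conjugation. Thus $\dot\Pi(e_1e_1^\top)$ commutes with $O(1)\times O(p-1)$, and has the form $me_1e_1^\top-2bI$. It follows that
$$\dot\Pi(S)=mS-2b\operatorname{tr}(S)I\qquad\text{for all symmetric }S.$$
For two symmetric matrices that do not commute, $[S,S']$ is nonzero and skew-symmetric. So $[S,S']=\dot\Pi([S,S'])=m^2[S,S']$, and $m=\pm1$.

Finally, $x=\Sigma^{-1/2}\cdot(\Sigma^{1/2}\beta,I)$ and $\Pi(\Sigma^{-1/2})=(\det\Sigma)^b\Sigma^{-m/2}$. The value $m=-1$ gives (i), and $m=1$ gives (ii). ∎

By the definition of $W$, we now have:

> **(E)** If $\mu$ has finite support, then $\theta=T(\mu)$ either is the coefficient of a point in the support or solves $\int\Psi(x-\theta)\,d\mu(x)=0$.

### C.2 Restrictions from Continuity

**Lemma C.3.** *We have $s>0$. In case (ii), $s=1$.*

*Proof.* Suppose that $s<0$. For $-1\le a\le0$, write
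$$T\big(\delta_{-e_1}+\delta_{ae_1}+(1-a)\delta_{e_1}\big)=\theta(a)e_1 .$$
The measure is even at both endpoints, so $\theta(-1)=\theta(0)=0$. Let $a_*\in(-1,0]$ be the first $a$ with $\theta(a)\notin(a,1)$. For $a<a_*$, (E) gives
$$(1+\theta)^s+(\theta-a)^s=(1-a)(1-\theta)^s .$$
As $a\uparrow a_*$, $\theta$ tends to $a_*$ or to $1$. In either case exactly one side diverges, a contradiction.

Now suppose that (ii) holds with $\kappa=(s-1)/2\ne0$, and put $\ell=-\kappa/2$. For $j=\pm1$, let $x_j$ be the population with regret
$$R(\theta,x_j)=\{\theta_1-j\ell-j(1-\ell)\theta_2\}^2+\ell^2(\theta_2-1)^2+\sum_{i\ge3}\theta_i^2 .$$
Its coefficient is $je_1+e_2$, and its covariance has determinant $\ell^2$. Let $x_j'$ be its image under reflection of the second coordinate. By symmetry,
$$T\big(\delta_{x_{-1}}+\delta_{x_{-1}'}+w(\delta_{x_1}+\delta_{x_1'})\big)=z(w)e_1,$$
which is not a coefficient in the support. The first coordinate of (E) gives $z(w)\in(-1,1)$ and $w=\Phi(z(w))$, where
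$$\Phi(z)=\frac{1+z}{1-z}\left\{\frac{(z+\ell)^2+\ell^2}{(z-\ell)^2+\ell^2}\right\}^\kappa .$$
The continuous function $z(w)$ therefore tends to $-1$ as $w\to0$ and to $1$ as $w\to\infty$, so it maps onto $(-1,1)$. Hence $\Phi$ is injective on $(-1,1)$, and so is increasing. But $(\log\Phi)'(0)=2+2\kappa/\ell=-2$, a contradiction. ∎

**Completion of the proof of Theorem 1.** Set $\Psi(0,\Sigma)=0$. In case (i), the equation in (E) is the first-order condition of $T^*=T_{q,t}$, with $q=(s+1)/2>1/2$ and $t=b/q$. In case (ii), it defines $T^*=M_b$. So for finitely supported $\mu$, either $T(\mu)=T^*(\mu)$ or $T(\mu)$ is a coefficient in the support. It remains to show that $T^*(\mu)=0$ implies $T(\mu)=0$.

First suppose that the coefficients $\beta_k$ in the support are all nonzero. Let $O_1,\dots,O_n$ be the diagonal sign matrices of determinant one. They form a group with no nonzero fixed vector, because $p\ge2$. Choose paths $O_j(a)$, $0\le a\le1$, from $I$ to $O_j$ in $SO(p)$, and put $\mu_a=\sum_jO_j(a)\cdot\mu$.

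Since $T^*$ is regular, $T^*(\mu_a)=0$. So the continuous function $|T(\mu_a)|$ takes values in the finite set $\{0\}\cup\{|\beta_k|\}$. It vanishes at $a=1$ by symmetry. Hence it vanishes at $a=0$, and $T(\mu)=0$.

If $\mu$ has atoms $(0,\Sigma)$, split each of them equally between $(\epsilon e_1,\Sigma)$ and $(-\epsilon e_1,\Sigma)$. Since $\Psi$ is odd, $T^*$ remains zero, so the new measure is balanced. Letting $\epsilon\to0$ gives $T(\mu)=0$. By translation and density, $T=T^*$. ∎

## D Remaining Proofs

**Proof of Theorem 2.** Clearly (d) implies (a), and (a) implies (b). Also (d) implies (c). Indeed, if $\beta'\ne\beta$, moving from $\beta$ toward $\beta'$ lowers $\max(f_x,f_{x'})$, so the min-max point is not $\beta$.

By Theorem 1, it remains to show that $M_t$ and $T_{q,t}$ with $q<\infty$ satisfy neither (b) nor (c). These rules solve
$$(1-w)\Psi(x-\theta)+w\Psi(x'-\theta)=0,$$
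where $\Psi$ vanishes only at a zero coefficient. If one $\theta$ solves this for two weights, both terms vanish, and $\beta=\theta=\beta'$. So (b) fails. For $T_{q,t}$, comparing the minimizer $\theta$ with $\beta$ gives $(1-w)f_x(\theta)^q\le wf_{x'}(\beta)^q$, so $\theta\to\beta$ as $w\downarrow0$. The same limit is clear for $M_t$. So (c) fails.

In the setting of Condition 5, every listed rule has $\theta_p=0$ by symmetry, and the regrets at such $\theta$ do not involve the $v_k$. So the condition holds when $t=0$. When $t\ne0$, put equal weights on $(0,I)$ and $(e_1,\operatorname{diag}(1,\dots,1,v))$. Each listed rule returns $e_1/2$ exactly when $v^t=1$, so the condition fails. ∎

**Verification of Table 1.** The positive entries follow as in Section A.1. For the agreement of top-determinant MMR, note that the populations it retains from a mixture are those retained from one component or from both. The failures of GDRO, MMV and pooled ERM are the ones described in [14].

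Crossed MMR returns the midpoint for any two populations. On $(0,I)$ and $(e_1,\operatorname{diag}(4,1/4,1,\dots,1))$, every $T_{\infty,t}$ returns $2e_1/3$. Top-determinant MMR can return one of two distinct coefficients, which no $T_{\infty,t}$ does. So neither rule is of the form $T_{\infty,t}$, and by Theorem 2 each fails its remaining condition. ∎

**Proof of Theorem 3.** Apply Sections A–C with $\mathcal X=\mathbb R^p\times\{I\}$ and with $A$ restricted to orthogonal matrices. The group $G$ is still transitive on $\mathcal X_0$. Every point is its own partner, so Lemma A.2 and (P) are trivial.

In Section B, Lemma B.2 gives $N=r$, which replaces Lemma B.4. The maps $g_\pm$ in the final step are similarities. In Section C, densities are taken on $\mathbb R^p$, and Steps 1 and 2 of Lemma C.2 give $\Psi(v)=|v|^{s-1}v$. Step 3 of that lemma and the second part of Lemma C.3 are not needed.

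All other steps are unchanged. They give $T=T_{q,0}$, which is the stated rule with $\alpha=2q$. The last assertion follows as in Theorem 2. ∎

**Proof of Corollary 4.** All covariances equal $I$, so by Theorem 2 the target is the center of the minimal enclosing ball. Let $h=n^{-1/4}/4$ and $\Delta=4h^2\le1/4$. In the first two coordinates, consider the two triples
$$(0,0),\ (1,h),\ (1-\Delta,-h)\qquad\text{and}\qquad(0,0),\ (1-\Delta,h),\ (1,-h).$$
Since $2h^2\le\Delta(1-\Delta)$, the first triple lies in the ball whose diameter joins $(0,0)$ and $(1,h)$. Its target is therefore $(1/2,h/2)$. By reflection, the second target is $(1/2,-h/2)$.

The Kullback–Leibler divergence between the two laws of the data is $n\Delta^2=1/16$. By Pinsker's inequality, their total variation distance is below $0.2$. The open balls of radius $h/2$ about the two targets are disjoint, so the two error probabilities sum to at least $0.8$. ∎
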